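# Stochastic Approximation with Two Time Scales: Resonant Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the step sizes for which the slow iterate of a two time scale stochastic approximation averages over invariant measures of the fast dynamics. The usual condition $b(n)=o(a(n))$ is not enough, even with monotone steps, smooth drifts and Gaussian noise. We give a necessary and sufficient condition, and a limit theorem that is valid whether or not this condition holds.

## 1. Introduction

Consider the coupled iterations in $\mathbb R^d\times\mathbb R^s$

$$
\begin{aligned}
x(n+1)&=x(n)+a(n)[h(x(n),y(n))+M(n+1)],\\
y(n+1)&=y(n)+b(n)[g(x(n),y(n))+M'(n+1)],
\end{aligned}\tag{1}
$$

adapted to a filtration $\{\mathcal F_n\}$, under the hypotheses of [7]:

1. The maps $h,g$ are Lipschitz.
2. The noises $M,M'$ are martingale differences with
$$E[\|M(n+1)\|^2+\|M'(n+1)\|^2\mid\mathcal F_n]\le C(1+\|x(n)\|^2+\|y(n)\|^2).$$
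3. The step sizes are deterministic and *admissible*: $a(n)>0$, $b(n)\ge0$, both sums diverge, both sums of squares converge, and $b(n)=o(a(n))$. (We permit $b(n)=0$ in order to cover inner loops.)
4. The iterates are a.s. bounded.

In the classical theory [6], the fast ODE $\dot x=h(x,y)$ has a globally stable equilibrium for each frozen $y$. Borkar [7] removes this assumption. His main theorem states that the limiting trajectories of the slow iterate solve

$$
\dot y\in H(y):=\Big\{\int g(x,y)\,\eta(dx):\eta\in J_y\Big\},\tag{2}
$$

where $J_y$ is the set of invariant probability measures of the fast ODE.

The step sizes do not appear in (2). Yet the fast iterate travels according to the weights $a(n)$, while the slow iterate samples it according to the weights $b(n)$. This makes no difference at an equilibrium, but it can make one on a periodic orbit. We therefore ask: *for which step sizes is (2) the correct limit, and what is the limit for the others?*

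Admissibility does not suffice. For $x\in\mathbb C$ and $y\in\mathbb R$, let

$$
h(x,y)=-x+\frac{2+2i(2+\tanh y)}{1+|x|^2}\,x,\qquad g(x,y)=-y+\operatorname{Re}x,\tag{3}
$$

with standard Gaussian noise. The invariant measures are mixtures of $\delta_0$ and the uniform law on the unit circle. Thus $H(y)=\{-y\}$, and (2) predicts $y(n)\to0$. We shall exhibit decreasing admissible step sizes for which $y(n)$ has a nonzero limit with positive probability. So Theorems 3.1 and 4.3 of [7], as stated in the arXiv version, need a further hypothesis.

To state the right one, put $\tau(n)=\sum_{k<n}a(k)$ and $t(n)=\sum_{k<n}b(k)$. Let $T$ be the piecewise linear function with $T(\tau(n))=t(n)$, which converts fast time into slow time. Our main result, Theorem 5.1, is that **(2) holds for every system if and only if**

$$
\lim_{t\to\infty}\int_{\{\tau:\ t\le T(\tau)\le t+1\}}\big|T(\tau+u)-2T(\tau)+T(\tau-u)\big|\,d\tau=0\quad\text{for all }u>0.\tag{4}
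$$

More generally, every admissible pair has a spectrum $\Sigma\subset\mathbb R$, and (4) means $\Sigma=\{0\}$. Theorems 3.1 and 4.1 show that the slow iterate always averages over measures that live on the chain recurrent set of the fast flow and oscillate only at frequencies in $\Sigma$. Theorem 6.1 shows that (3) is not exceptional. For any nondegenerate system with a fast limit cycle and a stable averaged equilibrium in one slow dimension, an arbitrarily weak modulation of $b(n)$ creates a spurious limit.

The inclusion (2) goes back to Artstein and Vigodner [1], who treat ODEs with a constant ratio of time scales. Invariance of occupation measures taken with the algorithm's own clock is proved in [4], [5]. Kassing and Miwa [9] allow a varying ratio for diffusions, but take it to be monotone and the fast motion to be dissipative. Yaji and Bhatnagar [14] and Crisafulli and Teel [8] allow non-convergent fast iterates. Their inclusions convexify $g$ over a set that attracts the fast iterates, and so record where these are but not how they are distributed. None of these works gives a necessary condition on the step sizes. The locking argument of Section 6 follows a method used by Sultanov [12], [13] for oscillators with decaying forcing.

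## 2. Preliminaries

As in [7], we let $h$ and $g$ depend also on a Markov noise $Z(n)$ with values in a finite set $\mathcal Z$. Given $\mathcal F_n$, the law of $Z(n+1)$ is $p_{x(n),y(n)}(\cdot\mid Z(n))$. The kernel $p_{x,y}$ is Lipschitz in $(x,y)$, irreducible and aperiodic, with stationary law $\pi_{x,y}$. Aperiodicity is not assumed in [7]; see Section 7.

Write $\bar F(x,y)=\sum_zF(x,y,z)\pi_{x,y}(z)$. Let $\Phi^y_u$ be the flow of $\dot x=\bar h(x,y)$. It is defined for all $u\in\mathbb R$, since $\bar h$ is locally Lipschitz with linear growth. In (2), $h$ and $g$ are now replaced by $\bar h$ and $\bar g$.

For $\tau(n)\le\tau<\tau(n+1)$, set
$$\tilde x(\tau)=x(n),\qquad \tilde y(\tau)=y(n),\qquad \epsilon(\tau)=b(n)/a(n).$$
For $\tau<0$, set $\tilde x(\tau)=x(0)$ and $\epsilon(\tau)=0$. Then $T(\tau)=\int_0^\tau\epsilon$ and $\epsilon(\tau)\to0$. Let $\bar y$ be the piecewise linear function with $\bar y(t(n))=y(n)$.

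**Lemma 2.1.** *Almost surely, for every $L>0$, every continuous $F$, and $c=a$ or $c=b$,*

$$
\sup_{m:\ c(n)+\dots+c(m)\le L}\Big|\sum_{k=n}^mc(k)\big[F(x(k),y(k),Z(k))-\bar F(x(k),y(k))\big]\Big|\to0\tag{5}
$$

*as $n\to\infty$. Moreover, as $\tau\to\infty$,*

$$
\sup_{|u|\le L}\big\|\tilde x(\tau+u)-\Phi^{\tilde y(\tau)}_u(\tilde x(\tau))\big\|\to0.\tag{6}
$$

*Proof.* By boundedness of the iterates and separability, it suffices to prove (5) for one compactly supported Lipschitz $F$. Call the bracket $\xi_k$. For fixed $l$, write
$$\xi_k=\sum_{j=0}^{l-1}\big(E[\xi_k|\mathcal F_{k-j}]-E[\xi_k|\mathcal F_{k-j-1}]\big)+E[\xi_k|\mathcal F_{k-l}].$$
Summed against $c(k)$, each of the first $l$ terms gives an $L^2$-bounded martingale, which converges a.s.

On $\{\|(x(k-l),y(k-l))\|\le\rho\}$, the conditional expectation of the distance travelled in the next $l$ steps tends to zero uniformly as $k\to\infty$. The Lipschitz property lets us freeze the parameters during these steps, so
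$$|E[\xi_k|\mathcal F_{k-l}]|\le\|F\|_\infty\sup_{\|(x,y)\|\le\rho,\ z}\|p^l_{x,y}(\cdot|z)-\pi_{x,y}\|_1+o(1).$$
The supremum tends to zero as $l\to\infty$, by aperiodicity and Dini's theorem. This proves (5).

The series $\sum a(n)M(n+1)$ and $\sum b(n)M'(n+1)$ converge a.s., because their quadratic variations are finite. Hence $\tilde y$ changes by $o(1)$ over bounded intervals. By (5),
$$\tilde x(\tau+u)=\tilde x(\tau)+\int_0^u\bar h(\tilde x(\tau+v),\tilde y(\tau))\,dv+o(1)$$
uniformly for $|u|\le L$. Gronwall's inequality gives (6). ∎

For a bounded interval $D\subset(0,\infty)$, put $\epsilon_D=\epsilon\,1_{T^{-1}(D)}$. Write $W_t=T^{-1}([t,t+1])$ and $\epsilon_t=\epsilon\,1_{W_t}$. Each $\epsilon_t$ is a probability density, and $\|\epsilon_t\|_\infty\to0$. For complex $\phi\in L^1(\mathbb R)$, with Fourier transform $\hat\phi$, define

$$
N(\phi)=\limsup_{t\to\infty}\|\phi*\epsilon_t\|_1,\qquad
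\mathcal I=\{\phi:N(\phi)=0\},\qquad
\Sigma=\{\omega:\hat\phi(\omega)=0\ \ \forall\phi\in\mathcal I\}.
$$

The seminorm $N$ satisfies $N(\phi)\le\|\phi\|_1$ and $N(\psi*\phi)\le\|\psi\|_1N(\phi)$. Thus $\mathcal I$ is a closed ideal. We call $\Sigma$ the *spectrum of the step sizes*. It is closed and symmetric, and it contains $0$ because $N(\phi)\ge|\int\phi|$.

We use one fact from harmonic analysis [11, §7.2]. If the common zero set of the transforms of a closed ideal of $L^1(\mathbb R)$ is countable, then the ideal contains every function whose transform vanishes on that set.

**Lemma 2.2.**

*(i) If $\phi\in\mathcal I$, then $\|\phi*\epsilon_{t+D}\|_1\to0$ for every bounded interval $D$.*

*(ii) For every $\phi\in L^1$, $\int_{\mathbb R\setminus W_t}|\phi*\epsilon_t|\to0$.*

*(iii) Let $\phi_u=1_{[-u,0]}-1_{[0,u]}$. The following are equivalent: condition (4); $\phi_u\in\mathcal I$ for all $u>0$; $\Sigma=\{0\}$; $\mathcal I=\{\phi:\int\phi=0\}$.*

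*Proof.* An interval $W$ and its translate by $v$ differ on a set of measure at most $2|v|$. Therefore

$$
\|\phi*(1_W\epsilon_t)-1_W(\phi*\epsilon_t)\|_1\le\int|\phi(v)|\min\{1,2|v|\,\|\epsilon_t\|_\infty\}\,dv\to0,
$$

uniformly in $W$. Splitting $D$ into intervals of length at most one gives (i). Taking $W=W_t$ gives (ii).

For compactly supported $\phi$, the same reasoning and $\epsilon(\tau)\to0$ give $\|\phi*\epsilon_t-1_{W_t}(\phi*\epsilon)\|_1\to0$. The second difference in (4) is $\phi_u*\epsilon$, so the first two conditions in (iii) are equivalent. The zeros of $\hat\phi_u$ form the set $(2\pi/u)\mathbb Z$, so these conditions imply $\Sigma=\{0\}$. By the fact quoted above, $\Sigma=\{0\}$ implies the last condition, which in turn implies the second. ∎

Condition (4) is thus a smoothed form of asymptotic translation invariance of the weights, a notion familiar from summability theory [10]. Here are three ways to check it.

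**Lemma 2.3.** *Let the step sizes be admissible.*

*(i) Suppose that $b(n)/a(n)$ is nonincreasing, or that $b(n)$ is nonincreasing and $1/a(n+1)-1/a(n)\to0$. Then $\Sigma=\{0\}$.*

*(ii) Suppose that $b(n)=a(n)(1+\tau(n))^{-\beta}m(\nu\tau(n))$, where $0<\beta<1$, $\nu>0$, and $m>0$ is continuous and $2\pi$-periodic with Fourier coefficients $m_k$. Then $\Sigma=\{k\nu:m_k\ne0\}$.*

*(iii) Suppose that $b(n)\neq0$ only at indices $n_1<n_2<\cdots$ with $\liminf_k(\tau(n_{k+1})-\tau(n_k))>0$. Then $\Sigma\ne\{0\}$. If these gaps tend to infinity, then $\Sigma=\mathbb R$.*

*Proof.* (i) In both cases, any upward jump of $\epsilon$ at $\tau(n+1)$ is $o(b(n))$. The total variation of $\epsilon_t$ is twice its upward variation, so it tends to zero. Since $\|\phi_u*\epsilon_t\|_1\le u^2\operatorname{Var}(\epsilon_t)$, Lemma 2.2(iii) applies.

(ii) For compactly supported $\phi$,
$$(\phi*\epsilon)(\tau)=(1+\tau)^{-\beta}\big[(\phi*m(\nu\,\cdot))(\tau)+o(1)\big].$$
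Hence $N(\phi)$ is the mean of $|\phi*m(\nu\,\cdot)|$ over a period, divided by $m_0$. This identity extends to $L^1$ by continuity. Its value is zero exactly when $m_k\hat\phi(k\nu)=0$ for all $k$.

(iii) If $\phi$ is supported in an interval shorter than the lower limit of the gaps, the contributions of distinct updates to $\phi*\epsilon_t$ eventually have disjoint supports. Then $N(\phi)=\|\phi\|_1$, and both assertions follow. ∎

## 3. Limit measures on the fast time scale

Fix a sample path on which the iterates are bounded, the two noise series converge, and Lemma 2.1 holds. Let $K$ be a closed ball containing all $x(n)$. Put $\mu_t=\delta_{(x(n),Z(n))}$ for $t(n)\le t<t(n+1)$.

Every sequence tending to infinity has a subsequence $t_j$ along which $\bar y(t_j+\cdot)$ converges locally uniformly to some $y^*(\cdot)$, and $dr\,\mu_{t_j+r}$ converges vaguely on $\mathbb R\times K\times\mathcal Z$ to some $dr\,\mu^*_r$. We call $(\mu^*,y^*)$ a *limit point*.

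Let $R_y$ be the chain recurrent set of $\Phi^y$ relative to $K$. Thus $x\in R_y$ if, for all $\delta,L>0$, there are points $x=x_0,x_1,\dots,x_k=x$ in $K$, with $k\ge1$, and times $u_i\in[L,2L]$ such that
$$\|\Phi^y_{u_i}(x_i)-x_{i+1}\|<\delta,\qquad \sup_{0\le u\le u_i}\operatorname{dist}(\Phi^y_u(x_i),K)<\delta\qquad(0\le i<k).$$
The graph of $y\mapsto R_y$ is closed, by uniform continuity of the flow on compact sets.

Let $J^{\mathcal I}_y$ be the set of probability measures $\eta$ on $R_y$ such that

$$
\int_{\mathbb R}\phi(u)\int f(\Phi^y_u(x))\,\eta(dx)\,du=0\qquad\text{for all }\phi\in\mathcal I,\ f\in C_c(\mathbb R^d).\tag{7}
$$

This set is compact and convex, and $y\mapsto J_y^{\mathcal I}$ has closed graph.

**Theorem 3.1.** *For any admissible step sizes, almost surely, every limit point satisfies*
$$\mu^*_r(dx,z)=\eta_r(dx)\,\pi_{x,y^*(r)}(z),\qquad \eta_r\in J^{\mathcal I}_{y^*(r)},\qquad\text{for a.e. }r.$$

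*Proof.* Let $\eta_r$ be the first marginal of $\mu_r^*$. The factorization follows from (5) with $c=b$. For continuous $F$ and a bounded interval $D$, a change of clock gives

$$
\int_D\int F(x,y^*(r))\,\eta_r(dx)\,dr=\lim_j\int\epsilon_{t_j+D}(\tau)F(\tilde x(\tau),\tilde y(\tau))\,d\tau.\tag{8}
$$

Take $\phi\in L^1$, $f\in C_c(\mathbb R^d)$, and $F(x,y)=\int\phi(u)f(\Phi^y_u(x))\,du$. By (6) and dominated convergence,
$$F(\tilde x(\tau),\tilde y(\tau))-\int\phi(u)f(\tilde x(\tau+u))\,du\to0.$$
Since $\epsilon_{t+D}$ has mass $|D|$, Fubini's theorem yields

$$
\int\epsilon_{t+D}\,F(\tilde x,\tilde y)\,d\tau=\int(\phi*\epsilon_{t+D})\,f(\tilde x)\,d\tau+o(1).\tag{9}
$$

If $\phi\in\mathcal I$, the right side tends to zero by Lemma 2.2(i). Thus (8) vanishes for every $D$. Using countable dense families of $\phi$ and $f$, we obtain (7) for $\eta_r$ and $y^*(r)$, for a.e. $r$.

It remains to locate the support. Let $(r_0,x_0)$ lie in the support of $dr\,\eta_r(dx)$, and fix $\delta,L>0$. For $\delta'>0$, let $D=(r_0-\delta',r_0+\delta')$ and
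$$A_j=\{\tau:\ T(\tau)\in t_j+D,\ \|\tilde x(\tau)-x_0\|<\delta'\}.$$
Then $\liminf_j\int_{A_j}\epsilon>0$. As $\epsilon\to0$, the Lebesgue measure of $A_j$ tends to infinity. For large $j$, choose $\sigma,\sigma'\in A_j$ with $\sigma'-\sigma\ge L$, and cut $[\sigma,\sigma']$ into pieces with lengths in $[L,2L]$.

Throughout $[\sigma,\sigma']$, the distance from $\tilde y$ to $y^*(r_0)$ is at most the oscillation of $y^*$ on $D$, plus $o(1)$. Take $\delta'$ small and then $j$ large. By (6) and uniform continuity of the flow, the values of $\tilde x$ at the cut points, with the two end values replaced by $x_0$, form a $(\delta,L)$-chain for $\Phi^{y^*(r_0)}$. Hence $x_0\in R_{y^*(r_0)}$. ∎

**Remark 1.** The set $J^{\mathcal I}_y$ grows with the spectrum.

- If $\Sigma=\{0\}$, then (7) says that $u\mapsto\int f\circ\Phi^y_u\,d\eta$ is constant. By Poincaré recurrence, $J^{\mathcal I}_y$ is exactly the set of invariant probability measures carried by $K$.
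- If $\Sigma=\nu\mathbb Z$, then $J^{\mathcal I}_y$ consists of the probability measures on $R_y$ that are invariant under the single map $\Phi^y_{2\pi/\nu}$.
- If $\Sigma=\mathbb R$, then $J^{\mathcal I}_y$ consists of all probability measures on $R_y$.

**Remark 2.** The proof of invariance in [7] requires $\sum_kb(k)\langle\nabla f,h\rangle$ to vanish over slow windows. Up to negligible terms, this sum is $\sum_k\frac{b(k)}{a(k)}[f(x(k+1))-f(x(k))]$. Small coefficients do not make it telescope. This is where a condition such as (4) is needed.

## 4. Limit dynamics on the slow time scale

Replace (2) by

$$
\dot y\in H^{\mathcal I}(y):=\Big\{\int\bar g(x,y)\,\eta(dx):\eta\in J^{\mathcal I}_y\Big\}.\tag{10}
$$

**Theorem 4.1.** *For any admissible step sizes, almost surely, every limit point of $\bar y(t+\cdot)$ solves (10). The limit set of $\{y(n)\}$ is invariant and internally chain transitive for (10). Under (4), both assertions hold for (2).*

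*Proof.* Sum the slow recursion over a slow window and pass to the limit. Convergence of the noise series, (5) and (8) give
$$y^*(r_2)-y^*(r_1)=\int_{r_1}^{r_2}\int\bar g(x,y^*(r))\,\eta_r(dx)\,dr.$$
By Theorem 3.1, $y^*$ solves (10). Each point of the limit set is $y^*(0)$ for some limit point, and $y^*$ stays in that set. This is invariance.

Chain transitivity follows by the argument of [3, Theorem 4.3]. Given two points of the limit set and $L>0$, take a late stretch of $\bar y$, of length at least $L$, which starts near the first and ends near the second. Cut it into pieces with lengths in $[L,2L]$. By compactness, each piece is uniformly close to a piece of some $y^*$, and these pieces form the required chain.

Finally, (4) gives $H^{\mathcal I}\subset H$ by Lemma 2.2 and Remark 1. ∎

For a particular system, much less than (4) may be needed.

**Lemma 4.2.** *We have $H^{\mathcal I}(y)\subset H(y)$ in each of the following cases.*

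*(i) $R_y$ consists of equilibria.*

*(ii) $R_y$ consists of finitely many equilibria and periodic orbits, and $\Sigma$ contains no nonzero integer multiple of the angular frequency of any of these orbits.*

*Proof.* In case (i), every measure on $R_y$ is invariant. In case (ii), parametrize one orbit by a phase $\theta$ with $\dot\theta=\omega$. For $k\ne0$, take $f=e^{ik\theta}$ on this orbit and $f=0$ on the rest of $R_y$. Then (7) reads $\hat\phi(-k\omega)\int f\,d\eta=0$. Since $-k\omega\notin\Sigma$, we get $\int f\,d\eta=0$. Thus $\eta$ is uniform in phase on each orbit. ∎

## 5. Necessity of the step size condition

**Theorem 5.1.** *For an admissible pair of step sizes, the following are equivalent.*

*(i) Condition (4) holds.*

*(ii) For every system satisfying our hypotheses, in any dimensions, almost surely every limit point of $\bar y(t+\cdot)$ solves (2).*

*If (4) fails, there is a system with $s=1$, no Markov noise, i.i.d. standard Gaussian $(M,M')$, and $H(y)=\{-y\}$, for which $P(y(n)\not\to0)>0$ from every initial condition.*

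*Moreover, the ideal in (7) cannot be enlarged. For each $\phi\notin\mathcal I$, there is a system with Gaussian noise for which, with positive probability, some limit point violates the identity (7) for $\phi$ on a set of $r$ of positive measure.*

The difficulty is that a schedule violating (4) need not contain any persistent periodic component. The fast iterate may have to follow an irregular signal forever, although its drift is autonomous and its noise is nondegenerate. The next lemma shows that it can.

**Lemma 5.2.** *Let $\sum a(n)=\infty$ and $\sum a(n)^2<\infty$. Let $S:\mathbb R\to\mathbb R$ be bounded and Lipschitz, and let $\kappa>0$. There are $d$, a bounded Lipschitz $G:\mathbb R^d\to\mathbb R^d$, and a compactly supported Lipschitz $f$ such that the iteration*
$$x(n+1)=x(n)+a(n)[G(x(n))-x(n)+M(n+1)],$$
*with i.i.d. standard Gaussian $M$, satisfies*
$$P\Big(\limsup_n|f(x(n))-S(\tau(n))|\le\kappa\Big)>0$$
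*from every initial condition.*

*Proof.* We encode $S$ in a bounded curve whose turns are separated by more than the noise, and make a tube around this curve attracting. Fix a small $\delta>0$. The constants $c,C$ and those implicit in $\asymp$ may depend on $\delta$.

*Step 1: a sequence of points.* Choose $\xi_k$, $k\in\mathbb Z$, in a finite subset of $\mathbb R$ with $|\xi_k-S(k\delta)|\le\delta$. Put
$$B_k=\{n:k\delta\le\tau(n)<(k+1)\delta\},\qquad v_k=\sum_le^{-\delta|k-l|}\sum_{n\in B_l}a(n)^2,\qquad \sigma_k=\sum_{l\ge k}v_l.$$
The $v_k$ are positive and summable. They satisfy $v_k\ge\sum_{B_k}a(n)^2$ and $e^{-\delta}\le v_{k+1}/v_k\le e^\delta$.

By Assouad's embedding theorem [2], there is a map $\iota$ from $[0,\sum v_k]$ into a Euclidean space with $\|\iota(\sigma)-\iota(\sigma')\|\asymp|\sigma-\sigma'|^{1/4}$. Define
$$q_k=\Big(\xi_k,\ \sum_{j\ge1}\lambda^j\xi_{k+j},\ \sum_{j\ge1}\lambda^j\xi_{k-j},\ \iota(\sigma_k)\Big).$$
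For small $\lambda>0$, the first three coordinates of $q_k-q_l$ have norm comparable to $\lambda^j$, where $j=\inf\{|i|:\xi_{k+i}\ne\xi_{l+i}\}$. Increasing both $k$ and $l$ by one changes $j$ by at most one, and changes $|\sigma_k-\sigma_l|$ by a factor of at most $e^\delta$. Hence

$$
\|q_{k+1}-q_{l+1}\|\asymp\|q_k-q_l\|\ge c\,(v_k^{1/4}+v_l^{1/4}),\qquad k\ne l.\tag{11}
$$

*Step 2: a curve.* Take a smooth $\chi\ge0$, supported in $(-1,1)$, with $\sum_k\chi(\theta-k)=1$. Set
$$\gamma(\theta)=\Big(\sum_{k\text{ even}}\chi(\theta-k)q_k,\ \sum_{k\text{ odd}}\chi(\theta-k)q_k\Big).$$
This curve and its derivatives are bounded. Let $\ell$ be the linear functional that adds the first coordinates of the two halves. Then

$$
|\ell(\gamma(\theta))-S(\delta\theta)|\le(1+\operatorname{Lip}S)\,\delta.\tag{12}
$$

Only $k=\lfloor\theta\rfloor$ and $k+1$ contribute to $\gamma(\theta)$, and they lie in different halves. So (11) gives $\|\gamma(\theta+2j)-\gamma(\theta)\|\asymp\|q_{k+2j}-q_k\|$ for integers $j\ne0$, and

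$$
\|\gamma'(\theta+2j)-\gamma'(\theta)\|\le C\|\gamma(\theta+2j)-\gamma(\theta)\|.\tag{13}
$$

Put $r(\theta)=c_0v_{\lfloor\theta\rfloor}^{1/4}$. For small $c_0>0$, (11) also gives

$$
r(\theta)+r(\theta')\le\tfrac12\|\gamma(\theta+2j)-\gamma(\theta)\|\qquad\text{if }j\ne0,\ |\theta'-\theta-2j|\le1.\tag{14}
$$

*Step 3: the drift.* Let $\mathcal U$ be the bounded set of points
$$x=(\zeta,w)=\big((1+\varrho)e^{i\pi\theta},\ \gamma(\theta)+z\big),\qquad \theta\in\mathbb R,\quad|\varrho|\le\tfrac12,\quad\|z\|\le r(\theta).$$
For two such points $x,x'$, with phases $\theta,\theta'$, choose $j$ with $|\theta'-\theta-2j|\le1$. Comparing their $\zeta$ components gives $|\theta'-\theta-2j|\le C\|x-x'\|$. If $j\ne0$, comparing their $w$ components gives
$$\|\gamma(\theta+2j)-\gamma(\theta)\|\le C\|x-x'\|+r(\theta)+r(\theta').$$
By (14), the left side is then positive and at most $2C\|x-x'\|$.

It follows that $x$ determines $\theta$. Together with (13), these bounds also show that $\gamma(\theta)$ and $\gamma'(\theta)$ are Lipschitz functions of $x\in\mathcal U$. Therefore
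$$h(x)=\big(i\pi\zeta/\delta-\varrho e^{i\pi\theta},\ \ \gamma'(\theta)/\delta-z\big)$$
is Lipschitz on $\mathcal U$. In coordinates, its ODE is $\dot\theta=1/\delta$, $\dot\varrho=-\varrho$, $\dot z=-z$. Extend $h(x)+x$ coordinatewise to a bounded Lipschitz map $G$ on the whole space. Let $f$ be compactly supported, Lipschitz, and equal to $\ell(w)$ on $\mathcal U$.

*Step 4: staying in the tube.* We choose $c_1$ small and then $n_0$ large, with $n_0\in B_{k_0}$. Since the noise has full support, with positive probability $x(n_0)$ lies in $\mathcal U$ and has coordinates satisfying
$$|\theta_{n_0}-\tau(n_0)/\delta|<\tfrac12,\qquad\|(\varrho_{n_0},z_{n_0})\|<c_1v_{k_0}^{1/4}.$$
Condition on such a point. For $n>n_0$, let $\theta_n$ be the value of $\arg\zeta(n)/\pi$ nearest to $\theta_{n-1}$. For $n\ge n_0$, put
$$\psi_n=\theta_n-\tau(n)/\delta,\qquad\varrho_n=|\zeta(n)|-1,\qquad z_n=w(n)-\gamma(\theta_n).$$
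Let $n^*$ be the first index at which one of $|\psi_n|\le1$, $|\varrho_n|\le\frac12$, $\|z_n\|\le r(\theta_n)$ fails. For $n_0\le n<n^*$, Taylor's formula gives
$$(\psi_{n+1},\varrho_{n+1},z_{n+1})=\big(\psi_n,(1-a(n))\varrho_n,(1-a(n))z_n\big)+U_n,$$
$$U_n=a(n)A_nM(n+1)+O\big(a(n)^2(1+\|M(n+1)\|^2)\big),$$
with bounded $\mathcal F_n$-measurable matrices $A_n$. The remainder bound also holds when $a(n)\|M(n+1)\|$ is not small, since all increments are $O(1+a(n)\|M(n+1)\|)$. Set $U_n=0$ for all other $n$.

Let $\Delta_k$ be the largest norm of a sum of consecutive $U_n$ with indices in $B_k$. By Burkholder's inequality, the contribution of the martingale terms has fourth moment $O(v_k^2)$. The contribution of the remainders has second moment $O(v_k^2)$. Hence
$$P(\Delta_k>c_1v_k^{1/4})\le C(c_1)\,v_k.$$
Summing over $k\ge k_0$ and using Doob's inequality, we find that with probability tending to one as $n_0\to\infty$,
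$$\Delta_k\le c_1v_k^{1/4}\ \text{ for all }k\ge k_0,\qquad\sup_n\Big\|\sum_{i\le n}U_i\Big\|\le\tfrac12.$$

On this event, let $n_0\le n\le n^*$ and $n\in B_k$. Then $|\psi_n|<1$. Summation by parts within each block gives
$$\|(\varrho_n,z_n)\|\le C\sum_{l=k_0}^ke^{-\delta(k-l)}c_1v_l^{1/4}\le C'c_1v_k^{1/4},$$
where we used $v_l\le e^{\delta(k-l)}v_k$. The constant $C'$ does not depend on $c_1$ or $n_0$. Since $|\lfloor\theta_n\rfloor-k|\le1$, for small $c_1$ none of the three bounds can fail at $n$. So $n^*=\infty$ and $z_n\to0$.

By (12), $\limsup_n|f(x(n))-S(\tau(n))|\le(1+2\operatorname{Lip}S)\delta$ on this event. This is at most $\kappa$ for small $\delta$. ∎

*Proof of Theorem 5.1.* That (i) implies (ii) is part of Theorem 4.1.

Let $\phi\notin\mathcal I$. Since $\mathcal I$ is a linear space, the real or imaginary part of $\phi$ lies outside $\mathcal I$. As our test function will be real, we may take $\phi$ real. Choose $t_j$ with $t_{j+1}>t_j+1$ and $\|\phi*\epsilon_{t_j}\|_1\to N(\phi)$.

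Let $S_0=\operatorname{sign}(\phi*\epsilon_{t_j})$ on the disjoint intervals $W_{t_j}$, and $S_0=0$ elsewhere. By Lemma 2.2(ii),
$$\int(\phi*\epsilon_{t_j})S_0\to N(\phi).$$
Choose an even, smooth, compactly supported probability density $\rho$ with $\|\rho*\phi-\phi\|_1\le N(\phi)/3$. Then $S=\rho*S_0$ is bounded and Lipschitz, and
$$\liminf_j\int(\phi*\epsilon_{t_j})S\ge\tfrac23N(\phi).$$

Apply Lemma 5.2 to $S$ with $\kappa=1/3$. Take $h(x,y)=G(x)-x$, with flow $\Phi$, and put $F(x)=\int\phi(v)f(\Phi_v(x))\,dv$. The fast iterates are a.s. bounded, because $G$ is bounded and the noise series converges. By (9), with positive probability,

$$
\liminf_j\int\epsilon_{t_j}F(\tilde x)\,d\tau\ge\tfrac13N(\phi)>0.\tag{15}
$$

In view of (8), this proves the last assertion of the theorem, for instance with $g=-y$.

Now suppose that (4) fails. By Lemma 2.2(iii), we can take $\phi=\phi_u$ above for some $u$. Then $F$ is bounded and Lipschitz. Let $g(x,y)=-y+F(x)$, so that the slow iterates are also a.s. bounded. Since $\int\phi_u=0$, every invariant probability measure integrates $F$ to zero. Thus $H(y)=\{-y\}$.

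If $y(n)\to0$, summing the slow recursion over $[t_j,t_j+1]$ gives $\int\epsilon_{t_j}F(\tilde x)\,d\tau\to0$. Hence $y(n)\not\to0$ on the event (15). But zero is the only solution of $\dot y=-y$ that is bounded on $\mathbb R$, so (ii) would force $y(n)\to0$ a.s. Therefore (ii) fails. ∎

## 6. Locking to a limit cycle

Section 5 fitted the system to the step sizes. We now fix the system.

Let $s=1$, let $h,g$ be $C^\infty$, and omit the Markov noise. Let $(M(n),M'(n))$ be i.i.d. with mean zero, finite variance and full support. Suppose that for $y$ near $y_0$ the fast ODE has a hyperbolic attracting periodic orbit $\Gamma_y$. Parametrize these orbits smoothly as $X(\theta,y)$, where $\theta\in\mathbb R/2\pi\mathbb Z$ and $\dot\theta=\omega(y)>0$. Put
$$g_k(y)=\frac1{2\pi}\int_0^{2\pi}g(X(\theta,y),y)\,e^{-ik\theta}\,d\theta.$$
The averaged ODE along the cycles is $\dot y=g_0(y)$. We assume

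$$
g_0(y_0)=0,\qquad g_0'(y_0)<0,\qquad g_1(y_0)\ne0,\qquad\omega'(y_0)\ne0.\tag{16}
$$

The first two conditions make $y_0$ a stable equilibrium of that ODE. The other two are nondegeneracy conditions.

**Theorem 6.1.** *Under (16), there is $\kappa_0\in(0,1)$ with the following property. Let $0<\kappa<\kappa_0$, $0<\beta<1$, and*
$$|y_1-y_0|\le\frac{\kappa\,|g_1(y_0)|}{2\,|g_0'(y_0)|}.$$
*For any $a(n)>0$ with $\sum a(n)=\infty$ and $\sum a(n)^2<\infty$, set*

$$
b(n)=a(n)\,\frac{1+\kappa\cos(\nu\tau(n))}{(1+\tau(n))^{\beta}},\qquad\nu=\omega(y_1).\tag{17}
$$

*These step sizes are admissible, and $P(y(n)\to y_1)>0$ from every initial condition.*

*Proof.* Admissibility is immediate. Write $\alpha(\tau)=(1+\tau)^{-\beta/2}$ and $m(\sigma)=1+\kappa\cos\sigma$. The iteration is a noisy Euler scheme, with steps $a(n)$, for

$$
\dot x=h(x,y),\qquad\dot y=\alpha(\tau)^2m(\nu\tau)g(x,y).\tag{18}
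$$

We reduce (18) to a damped pendulum and construct a Lyapunov function. Note that $\dot\alpha/\alpha=o(\alpha^2)$, because $\beta<1$.

*Step 1: coordinates.* Let $r(x,y)=\operatorname{dist}(x,\Gamma_y)$. For large $L$, the function $Q(x,y)=\int_0^Lr(\Phi^y_u(x),y)^2\,du$ is smooth near the cycles. By exponential attraction, it satisfies there
$$Q\asymp r^2,\qquad\langle\nabla_xQ,h\rangle\le-r^2/2,\qquad|\partial_yQ|\le Cr.$$

Let $P(\theta,y)$ be the periodic solution of $\omega P_\theta=-(D_xh)^{\mathsf T}P$ along $\Gamma_y$, normalized by $\langle P,X_\theta\rangle=1$. Define a smooth phase $\Theta(x,y)$ near the cycles by $\langle P(\Theta,y),x-X(\Theta,y)\rangle=0$. On $\Gamma_y$ we have $\nabla_x\Theta=P$, so $\langle\nabla_x\Theta,h\rangle$ has value $\omega(y)$ and zero $x$-gradient there. Thus
$$\langle\nabla_x\Theta,h\rangle=\omega(y)+O(r^2).$$

Use $v=\omega(y)-\nu$ as a coordinate near $y_1$. Put
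$$\sigma=\nu\tau,\qquad\psi=\Theta-\sigma,\qquad p=v/\alpha,$$
$$A(\theta,v)=\omega'(y)\,g(X(\theta,y),y),\qquad B(\theta)=(g\,\partial_y\Theta)(X(\theta,y_1),y_1).$$
Let $\mathcal E$ denote any term that is $O(\alpha r+r^2)+o(\alpha^2)$ as $\tau\to\infty$, uniformly for $|p|\le1$ and small $r$. Along (18),
$$\dot\psi=\alpha p+\alpha^2k_3+\mathcal E,\qquad\dot p=\alpha k_1+\alpha^2p\,k_2+\mathcal E,$$
where
$$k_1=m(\sigma)A(\psi+\sigma,0),\quad k_2=m(\sigma)A_v(\psi+\sigma,0),\quad k_3=m(\sigma)B(\psi+\sigma).$$

*Step 2: averaging.* For a periodic function $k(\psi,\sigma)$, let $[k]$ be its mean in $\sigma$. Let $\{k\}$ be the mean-zero solution of $\nu\,\partial_\sigma\{k\}=k-[k]$. Then $[k_1](\psi)=\omega'(y_1)\,\mathcal G(\psi,y_1)$, where
$$\mathcal G(\psi,y)=g_0(y)+\kappa\operatorname{Re}\big(g_1(y)e^{i\psi}\big).$$
For small $\kappa$, the bound on $y_1$ gives $|g_0(y_1)|<\kappa|g_1(y_1)|$. So $[k_1]$ has two simple zeros with opposite slopes. Let $\psi_0$ be the one with negative slope.

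Since $\mathcal G(\psi_0,y_1)=0$, we have $[k_2](\psi_0)=\partial_y\mathcal G(\psi_0,y_1)=g_0'(y_0)+O(\kappa)$. Also $[k_3]'=O(\kappa)$. For small $\kappa_0$, the functions
$$F_1(u)=-[k_1](\psi_0+u),\qquad F_2(u)=-\big([k_2]+[k_3]'\big)(\psi_0+u)$$
therefore satisfy $F_1(0)=0$, $F_1'(0)>0$ and $F_2(0)>0$.

Set $U=\{k_1\}$ and
$$u=\psi-\psi_0-\alpha^2\{U+k_3\},\qquad q=p-\alpha U+\alpha[k_3]-\alpha^2p\,\{k_2-U_\psi\}.$$
Differentiating, and using $[U]=[U_\psi]=0$, we obtain

$$
\dot u=\alpha q+\mathcal E,\qquad\dot q=-\alpha F_1(u)-\alpha^2F_2(u)\,q+\mathcal E.\tag{19}
$$

*Step 3: a Lyapunov function.* Let $\mathcal N_\tau$ be the region where $|\psi-\psi_0|$, $|p|$ and $r$ are all less than a small $\delta_0$. For large $\tau$, there is $c>0$ with $F_2(u)\ge2c$ and $uF_1(u)\ge cu^2$ in this region. Define
$$V=\tfrac12q^2+\int_0^uF_1+c\,\alpha uq+C_1Q.$$
For large $\tau$, we have $V\asymp u^2+q^2+r^2$. By (19),
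$$\dot V\le-c'\alpha^2(u^2+q^2)+C(|u|+|q|)(\alpha r+r^2)-\tfrac12C_1r^2+CC_1\alpha^2r+o(\alpha^2).$$
Fix $C_1$ large. Young's inequality then gives

$$
\dot V\le-c''\alpha^2V+o(\alpha^2)\quad\text{in }\mathcal N_\tau.\tag{20}
$$

Choose $v_0>0$ such that, for large $\tau$, $V>v_0$ wherever one of $|\psi-\psi_0|,|p|,r$ lies in $[\delta_0/2,\delta_0)$. Let $\chi$ be smooth and nondecreasing, equal to $0$ below $v_0/2$ and to $1$ above $v_0$. Put $\Lambda(x,y,\tau)=\chi(V)$ in $\mathcal N_\tau$ and $\Lambda=1$ elsewhere. For large $\tau$, this function is smooth, and (20) shows that $\dot\Lambda\le0$ along (18).

*Step 4: the iteration.* The derivatives of $\Lambda$ of order at most two are bounded, except that each differentiation in $y$ costs a factor $1/\alpha$. The increment of $y(n)$ carries the factor $a(n)\alpha^2$. Writing $\Lambda_n=\Lambda(x(n),y(n),\tau(n))$, Taylor's formula therefore gives, for large $n$,
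$$E[\Lambda_{n+1}\mid\mathcal F_n]\le\Lambda_n+Ca(n)^2\quad\text{on }\{\Lambda_n<1\}.$$
By optional stopping, given $\Lambda_{n_0}=0$, the probability of later reaching $\Lambda_n=1$ is at most $C\sum_{n\ge n_0}a(n)^2$. This is less than one for large $n_0$.

At $\psi=\psi_0$, $p=r=0$, we have $V=O(\alpha^2)$. So $\{\Lambda(\cdot,\cdot,\tau(n_0))=0\}$ has nonempty interior, and it is reached with positive probability because the noise has full support. Thus, with positive probability, $(x(n),y(n))\in\mathcal N_{\tau(n)}$ for all $n\ge n_0$. On this event, $y(n)-y_1=O(\alpha(\tau(n)))\to0$. ∎

**Remark 3.** The system (3) has a.s. bounded iterates. It satisfies (16) with $y_0=0$, $g_0(y)=-y$, $g_1=1/2$ and $\omega(y)=2+\tanh y$. Take $a(n)=1/(n+1)$ and $y_1=\kappa/4$. Then (17) gives
$$\log\frac{b(n+1)}{b(n)}\le-\log(1+a(n))+\frac{\kappa\nu}{1-\kappa}\,a(n)<0$$
for small $\kappa$. Both step sizes decrease, and $y(n)\to\kappa/4$ with positive probability. This is the example announced in Section 1. By contrast, if $a(n)=(n+1)^{-\gamma}$ with $1/2<\gamma<1$, Lemma 2.3(i) shows that every nonincreasing admissible $b(n)$ satisfies (4).

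## 7. Extensions and open problems

Aperiodicity of the Markov noise was used only to prove (5), and Sections 3 and 4 remain valid whenever (5) holds. It cannot simply be dropped. If $Z(n)$ alternates between two states and $b(n)$ is doubled at even $n$, the slow iterate weights these states in the ratio $2:1$. This resonance occurs on the scale of single iterations and is invisible to $\Sigma$. An exact criterion that covers periodic kernels would have to detect it as well.

The drift constructed in Theorem 5.1 is Lipschitz, which is the class considered in [7]. Theorem 6.1 gives smooth examples, but only for periodic modulations. We do not know which step sizes make (2) valid for all $C^\infty$ systems with nondegenerate noise. It may be a strictly larger class than the one defined by (4). It would also be useful to estimate the locking probability in Theorem 6.1, and to treat $s>1$, where one expects motion along the resonant surface $\{\omega(y)=\nu\}$.
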